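# Optimal Pricing with Gain-Seeking Reference Price Effects: One Threshold and One Rotation Number for All Admissible Parameters

Claude

*Autonomous unpublished manuscript*

We study the discounted pricing problem of Hu, Chen and Hu (2016), in which demand is piecewise linear, responds more to gains than to losses, and depends on an exponentially smoothed reference price. We keep only their standing assumptions: the price cap is at least the static monopoly price, and demand is nonnegative at all feasible prices. For every memory factor, positive discount factor and degree of gain-seeking, we prove that the firm raises the reference price below a single threshold and lowers it above. They observed this numerically and proved it when memory lasts one period and losses have no effect. We also prove that the optimal dynamics is an order-preserving circle map on an absorbing interval. Consequently, promotions are eventually evenly spaced, with a frequency independent of the initial reference price. With ties broken toward the higher price, either all optimal paths converge to one cycle ordered like a rotation, or all eventually follow Sturmian promotion calendars. An example shows that order preservation can fail if demand may be negative.

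*Key words*: dynamic pricing, gain-seeking, reference price effects, threshold policies, circle maps

## 1. Introduction

A firm selling to repeat customers changes their price expectations whenever it changes its price. If aggregate demand is loss-averse, optimal prices settle at a constant level (Fibich et al. 2003, Popescu and Wu 2007). If it is gain-seeking, no constant price is optimal (Kopalle et al. 1996, Popescu and Wu 2007). The firm must then keep building up the reference price and spending it on promotions. What does the optimal schedule look like?

Hu et al. (2016) answer this question when consumers remember only the last price and ignore losses. In that case a cyclic skimming strategy is optimal. For other parameters, their computations show strategies with many jumps and long, irregular-looking cycles. They leave two problems open. First, each computed strategy switches from surcharges to discounts at a single reference price, but they have no general proof of this. Second, they ask which patterns optimal prices can follow.

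This paper proves the threshold property and reduces the possible patterns to rotations, throughout the parameter range of their model. Theorem 1 gives the threshold and shows that, on an absorbing interval, the two branches of the optimal dynamics have disjoint ranges. Theorem 2 deduces that one number, the frequency of promotions, determines the long-run pattern. Of the $(n-1)!$ cyclic orderings of $n$ reference prices, only the $\phi(n)$ rotations can occur, where $\phi$ is Euler's function. The optimal strategy also cannot have two different periodic orbits.

Both theorems follow from comparing a discount followed by a surcharge with the reverse order. We show that the first order is used at higher reference prices, and that it ends at a higher reference price when the firm is indifferent. The second statement is the harder one, and it can fail when demand may be negative. Its proof uses a curvature bound on the value function, obtained by scaling down all future prices that are below the cap.

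The closest result to ours is the special case of Hu et al. (2016). They also analyze the myopic strategy, an explicit map with one discontinuity, using Rajpathak et al. (2012). Lu et al. (2019) study period-adding bifurcations in pricing, and Chen et al. (2017) give finite-horizon algorithms that are exact under additional conditions. Structural results are known for other memory models, including running averages (Agrawal and Tang 2024) and the best recent promotion (Baek et al. 2025).

Outside pricing, evenly spaced schedules are optimal in certain routing problems (Altman et al. 2000). Dance and Silander (2019) prove threshold optimality and mechanical action sequences for a filtering problem with two given transition maps. Here the size of each price move is also optimized, so both branches are unknown and may be discontinuous. Our final exchange argument is of the type used by Topkis (1998). The passage from order preservation to a rotation number is Poincaré's classical argument; see Keener (1980) for discontinuous maps.

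Section 2 presents the model. Section 3 compares the two orders, and Section 4 characterizes the optimal strategy. Section 5 gives the example with negative demand, and Section 6 concludes. All proofs are in Appendix A.

## 2. Model

In period $t$ the firm charges $p_t\in[0,U]$. The reference price starts at $r_0\in[0,U]$ and evolves as $r_{t+1}=\alpha r_t+(1-\alpha)p_t$. Demand is
$$D(r,p)=b-ap+\eta^+\max\{r-p,0\}+\eta^-\min\{r-p,0\}.$$
With $\Pi(r,p)=pD(r,p)$, the firm solves
$$V(r_0)=\max\sum_{t\ge0}\gamma^t\,\Pi(r_t,p_t).$$
The function $V$ is continuous and optimal paths exist. Except in Section 5, we impose the following.

**Assumption 1.** *$a,b>0$, $\ \eta^+>\eta^-\ge0$, $\ 0\le\alpha<1$, $\ 0<\gamma<1$, and $\ \dfrac b{2a}\le U\le\dfrac b{a+\eta^-}$.*

These are the standing assumptions of Hu et al. (2016), without the myopic case $\gamma=0$, which they solve explicitly. The upper bound on $U$ says that demand is nonnegative. The two bounds imply $\eta^-\le a$, but $\eta^+$ may be arbitrarily large. We abbreviate
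$$e=\eta^+,\quad f=\eta^-,\quad \Delta=e-f,\quad A=a+e,\quad B=a+f,$$
$$\beta=1-\alpha,\quad \delta=\gamma\alpha,\quad c=1-\delta,\quad \varepsilon=\frac{\gamma\beta}{c},\quad \theta=1-\varepsilon=\frac{1-\gamma}{c}.$$
Note that $c\ge\beta$, $0<\varepsilon<1$ and $f\le B/2$.

Following Hu et al., write $\Pi=\max\{\Pi^+,\Pi^-\}$, where $\Pi^\pm(r,p)=p[b-ap+\eta^\pm(r-p)]$. Period $t$ is a *discount* if $p_t<r_t$ and a *surcharge* if $p_t>r_t$. The sequence of these labels is the *calendar*. Along an optimal path, let $\eta_t=e$ at discounts and $\eta_t=f$ otherwise, and put
$$\lambda_t=\sum_{j\ge0}\delta^j\eta_{t+j}p_{t+j},\qquad \mu_t=b+\gamma\beta\lambda_{t+1}\in[b,\bar\mu],\qquad \bar\mu=b+\varepsilon eU.$$
Here $\lambda_t$ is the marginal value of the reference price, and $\mu_t$ is the demand intercept adjusted for that value.

**Lemma 1.** *Every optimal path has $0<p_t\ne r_t$ for all $t$, and contains infinitely many discounts and infinitely many surcharges. For $z\in[0,U]$,*
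$$V(z)\ge V(r_t)+\lambda_t(z-r_t),\qquad p_t=\min\Big\{U,\frac{\mu_t+\eta_tr_t}{2(a+\eta_t)}\Big\}.\tag{1}$$
*Two optimal paths indexed by $t\in\mathbb Z$ with the same calendar coincide.*

The absence of steady states and the convexity of $V$ are known from the work cited above. The next lemma strengthens convexity.

**Lemma 2.** *On an optimal path let $y=r_t>0$ and $\lambda=\lambda_t$. For $0\le z\le y$ and $0\le\tau\le1$,*
$$V(z)\ge V(y)+\lambda(z-y)+\Big(1-\frac zy\Big)^2\Big[\tau y\lambda-\tau^2V(y)-\tau(1-\tau)\frac{by}{2c}\Big].\tag{2}$$

## 3. The Order of a Discount and a Surcharge

For $(r,\mu)\in[0,U]\times[b,\bar\mu]$, let $m=cb+\delta\mu$ and define
$$G^{+-}(r,\mu)=\max_{L,H\in[0,U]}\ L(m+er-AL)+\gamma H(\mu+fx-BH),\qquad x=\alpha r+\beta L,$$
$$G^{-+}(r,\mu)=\max_{H',L'\in[0,U]}\ H'(m+fr-BH')+\gamma L'(\mu+ex'-AL'),\qquad x'=\alpha r+\beta H'.$$
Write $\mu=b+\gamma\beta\lambda$. After adding $\delta^2\lambda r$, each objective is the two-period profit under the indicated functions $\Pi^\pm$, plus the terminal value $\gamma^2\lambda r_2$.

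Since $m+\gamma\beta eU\le\bar\mu<(2a+e)U$, the best $L$ or $L'$ is interior for any value of the other price. Eliminating it leaves a quadratic in $H$ or $H'$ with positive slope at zero. The maximizers are therefore unique, continuous and nondecreasing in $(r,\mu)$. From now on $L,H,H',L'$ denote these maximizers. With $\nu=m+\gamma\beta fH$,
$$2AL=\nu+er,\qquad 2BH+\zeta=\mu+fx,$$
$$2AL'=\mu+ex',\qquad 2BH'+\zeta'=m+\gamma\beta eL'+fr,\tag{3}$$
where $\zeta,\zeta'\ge0$ are the multipliers of the cap. Since $\gamma\beta^2f^2<4AB$, the price $H$ is the minimum of $U$ and a linear form in $(r,\mu,b)$ with nonnegative coefficients.

Let $E=G^{+-}-G^{-+}$, and let $y=\alpha x+\beta H$ and $y'=\alpha x'+\beta L'$ be the final reference prices. By the envelope theorem, $E$ is continuously differentiable and
$$E_r=e(L-\delta L')-f(H'-\delta H),\qquad E_\mu=\gamma(y-y')/\beta.\tag{4}$$

Call $(r,\mu)$ a *$(+-)$-point* if some optimal path from $r$ begins with a discount followed by a surcharge and has $\mu_1=\mu$. Define *$(-+)$-points* in the same way. By (1), the first two prices of such a path maximize two-period profit plus $\gamma^2\lambda_2r_2$. They are thus the maximizers above. In particular, $E\ge0$ at $(+-)$-points and $E\le0$ at $(-+)$-points.

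The first comparison concerns $r$. It uses the condition that $L$ is optimal in its own period:
$$AL^2\ge p(\nu+fr-Bp)\quad\text{for all }p\in[0,U].\tag{5}$$

**Lemma 3.** *(a) If $(r,\mu)$ is a $(+-)$-point, then (5) holds at every $(\tilde r,\tilde\mu)$ with $\tilde r\ge r$ and $\tilde\mu/\tilde r\le\mu/r$.*

*(b) Wherever (5) holds and $E\ge0$, we have $E_r>0$.*

The second comparison concerns $\mu$. Put $N^+=2\alpha A+\beta e$ and $N^-=2\alpha B+\beta f$. When $H<U$, define
$$\hat H=L+\Delta(2H-x)/N^+.$$
This is the first price with which the order $(-+)$ would also end at $y$. The next lemma, which is the main step, says that $\hat H$ is either infeasible or higher than the firm would choose.

**Lemma 4.** *At every $(+-)$-point with $H<U$,*
$$\hat H>U\qquad\text{or}\qquad \mu>\frac{1+\alpha}2\,b+\varepsilon\,\frac{e+f}2\,y.\tag{6}$$

**Lemma 5.** *Let $(r,\mu)$ be a $(+-)$-point and $(r',\mu')$ a $(-+)$-point. Then $E_\mu>0$ at every $(\tilde r,\tilde\mu)$ with $1\le\tilde r/r\le\tilde\mu/\mu$ and $\tilde\mu\le\mu'$.*

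Together the two comparisons give the following.

**Proposition 1.** *Under Assumption 1, let an optimal path $(r_t)$ begin with a discount followed by a surcharge, and let an optimal path $(r'_t)$ begin in the reverse order. Then $r_0\ge r_0'$. If $r_0=r_0'$, then $r_2>r_2'$.*

## 4. Optimal Pricing Strategy

As in Hu et al. (2016), let $p^*(r)$ be the largest optimal price at $r$. Put $T(r)=\alpha r+\beta p^*(r)$.

**Theorem 1.** *Under Assumption 1, there is $\hat r\in(0,U)$ with the following properties.*

*(a) Every optimal price is a surcharge when $r<\hat r$ and a discount when $r>\hat r$. Both kinds are optimal at $\hat r$.*

*(b) $T$ is nondecreasing on $[0,\hat r]$ and on $(\hat r,U]$. With $\underline r=\lim_{r\downarrow\hat r}T(r)$ and $\bar r=T(\hat r)$, we have $\underline r<\hat r<\bar r$ and*
$$T(\bar r)<T(\underline r).\tag{7}$$

*(c) $T$ maps $I=[\underline r,\bar r]$ into itself. Every reference price path of $p^*$ enters $I$ within a number of periods bounded independently of $r_0$.*

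Inequality (7) says that, within $I$, every discount leaves the reference price lower than every surcharge does. If the ends of $I$ are joined to form a circle, $T$ preserves cyclic order, however many jumps it has.

**Theorem 2.** *Under Assumption 1, there is $\rho\in(0,1)$, independent of $r_0$, such that the reference price paths of $p^*$ have the following properties.*

*(a) After entry into $I$, the number of discounts in any $k$ consecutive periods is within one of $k\rho$. Any two such counts, for the same $k$, differ by at most one.*

*(b) If $\rho=l/n$ in lowest terms, all paths converge, up to phase, to the same optimal cycle of least period $n$. Its reference prices can be listed as $z_0\le\dots\le z_{n-1}$ so that $z_i$ is followed by $z_{(i+l)\bmod n}$. Discounts occur at the last $l$ of them.*

*(c) If $\rho$ is irrational, no path converges to a cycle. Every calendar is Sturmian after entry into $I$, and all paths have the same set of accumulation points.*

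A *Sturmian* calendar is one that is not eventually periodic and in which blocks of equal length differ by at most one discount. The values $\rho=1/2$, $(n-1)/n$ and $1/n$ correspond to high-low, skimming and penetrating cycles. For $n=4$, only skimming and penetrating cycles remain possible. Whatever $\rho$ is, the long-run calendar cannot contain both two consecutive discounts and two consecutive surcharges.

## 5. The Role of Nonnegative Demand

The upper bound on $U$ cannot simply be dropped from Proposition 1, which is the source of (7).

**Proposition 2.** *Let $\alpha=0$, $\gamma=0.9$, $\eta^-=5$, $\eta^+=20$, $U=2$, $a=13/8+\xi$ and $b=2\xi$. For all sufficiently small $\xi>0$, there are two optimal paths beginning as in Proposition 1 with $r_0=r_0'$ and $r_2<r_2'$.*

These parameters satisfy all of Assumption 1 except $U\le b/(a+\eta^-)$. The value function is still convex and $\Pi^\pm$ are still supermodular, so those properties alone do not imply Proposition 1.

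## 6. Conclusion

Under the standing assumptions of the piecewise linear model, optimal pricing for gain-seeking consumers has one threshold and one promotion frequency. Long, irregular-looking optimal cycles are rotations whose frequency has a large denominator.

We have not determined which frequencies occur or how $\rho$ depends on the parameters. The proof also uses the quadratic form of $\Pi^\pm$, so nonlinear demand would need a different argument.

## Appendix A: Proofs of Lemmas, Propositions and Theorems

### Proof of Lemma 1

Fix an optimal path and its coefficients $\eta_t$, allowing either coefficient wherever $p_t=r_t$. Let $F(z,\mathbf p)$ be the discounted profit of a price sequence $\mathbf p$ from initial reference price $z$, computed with these fixed coefficients. Then $F(z,\mathbf p)\le V(z)$, with equality on the given path. At the optimal prices, $F$ is affine in $z$ with slope $\lambda_0$. Also,
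$$\partial F/\partial p_t=\gamma^t[\mu_t+\eta_tr_t-2(a+\eta_t)p_t].$$
Since tails of optimal paths are optimal, this proves (1) and $p_t>0$.

If $p_t=r_t$, the price formula holds with both coefficients. With $e$ it gives $p_t<U$, because $\bar\mu<(2a+e)U$. Hence $\mu_t=(2a+e)r_t=(2a+f)r_t$, which is impossible. The compact set of optimal pairs $(r,p)$ therefore misses the diagonal, so $|p_t-r_t|$ has a uniform positive lower bound. Runs of discounts and of surcharges thus have bounded length.

On a two-sided path, $r_t=\beta\sum_{j\ge1}\alpha^{j-1}p_{t-j}$. So $\mu_t+\eta_tr_t$ equals $b$ plus a nonnegative linear function of the prices that depends only on the calendar. Let $\mathbf p,\tilde{\mathbf p}$ share a calendar. The ratio $\tau=\sup_tp_t/\tilde p_t$ is finite, since prices are at least $b/(2A)$. If $\tau>1$, then (1) gives $p_t/\tilde p_t\le1$ when $\tilde p_t=U$, and $p_t/\tilde p_t\le\tau-(\tau-1)b/(2AU)$ otherwise. This contradicts the definition of $\tau$. By symmetry, $\mathbf p=\tilde{\mathbf p}$. ∎

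### Proof of Lemma 2

Take $t=0$. Split the optimal prices as $\mathbf p^c+\mathbf p^o$, where $\mathbf p^c$ keeps the prices equal to $U$ and is zero elsewhere. Let $\lambda^c$ be the contribution of $\mathbf p^c$ to $\lambda$. Capped prices are surcharges and $b\ge BU$, so
$$\lambda^c\le fU/c\le b/(2c),\qquad F(y,\mathbf p^c)\ge\lambda^cy.$$
The function $s\mapsto F(y,\mathbf p^c+(1-s)\mathbf p^o)$ is quadratic. At $s=0$ it equals $V(y)$ and is stationary. It therefore equals $V(y)-s^2[V(y)-F(y,\mathbf p^c)]$. For $s\in[0,1]$ these prices are feasible, so
$$V(z)\ge V(y)-s^2[V(y)-\lambda^cy]+[\lambda-s(\lambda-\lambda^c)](z-y).$$
Set $s=\tau(1-z/y)$ and use the bound on $\lambda^c$. ∎

### Proof of Lemma 3

Taking $p=L$ in (5) gives $L\le r$, and hence $x\le r$.

(a) At a $(+-)$-point, $\nu=\mu_0$, so (5) follows from (1) at $t=1$. Dividing by $r^2$, it reads
$$\frac{(\nu/r+e)^2}{4A}-h(\nu/r+f-Bh)\ge0\qquad(0\le h\le U/r).$$
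This always holds for $h\le1$. For $h\ge1$, the derivative of the left side in $\nu/r$ is $L/r-h\le0$, and it remains nonpositive at smaller $\nu/r$. Passing to $(\tilde r,\tilde\mu)$ does not increase $b/r$, $\mu/r$ or $U/r$. It therefore does not increase $H/r$ or $\nu/r$, and (5) persists.

(b) *Case 1: $H<U$.* Let $s=H'-L$ and $w=(y-y')/\beta$. Both objectives are quadratic forms in the prices and $(r,m,\mu)$. Euler's identity gives
$$2E=rE_r-cbs+\gamma\mu w-U\zeta'.\tag{8}$$
From (3) and (4),
$$\begin{aligned}
2ABs&=\Delta(\nu-ar)+\gamma\beta A(eL'-fH)-A\zeta',\\
2AB(eL'-fH)&=a\Delta\mu+\Delta(Be+af)x'+Af^2\beta s,\\
2ABw&=\Delta(\mu-\alpha\nu-a\beta H'-\beta AL)+A\beta E_r+A\alpha\zeta'.
\end{aligned}$$
We have $s>0$. This is clear if $H'=U$. Otherwise it follows from the first two identities, since $\nu\ge b\ge ar$ and $\gamma\beta^2f^2<4B^2$. Thus $x'\ge x$, and the second identity gives $A(eL'-fH)\ge a\Delta H$. Also $2H'\ge(1+\delta)H$, because $m+fr\ge cBH+\delta(\mu+fx)=(1+\delta)BH$.

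Suppose $E_r\le0$. Combining these facts with $2AL=\nu+er$ gives
$$2AB(cs-2\gamma w)+2A\zeta'\ge\Delta K,$$
where
$$K=(1+\gamma)\nu-2\gamma\mu+2\gamma\beta aH-c(a-\varepsilon e)r.$$
By the definition of $\nu$,
$$(1+\gamma)\nu-2\gamma\mu=\frac{1+\gamma}2c(2b-\mu)+\frac{(1-\gamma)^2}2\mu-(1+\gamma)\gamma\beta\Big(\frac\mu2-fH\Big).$$
Now use $\mu/2-fH\le aH$, $\mu\ge aU$, $H\ge U/2$ and $1-\gamma+\gamma\beta=c$. We obtain
$$\frac Kc\ge\frac{1+\gamma}2(2b-\mu)+\frac{1-\gamma}2aU-(a-\varepsilon e)r.$$
The bounds $\mu\le2BH$ and $\mu\le\bar\mu$ give $2b-\mu\ge\max\{0,(a-\varepsilon e)U\}$. Hence $K>0$, and so $2\gamma w<cs+\zeta'/B$. Since $\mu\le2BU\le2b$, it follows that $\gamma\mu w<cbs+U\zeta'$. Then (8) gives $E<0$, a contradiction.

*Case 2: $H=U$.* For $h\in[0,U]$ define
$$\Phi_h(z,n)=\frac{(n+ez)^2}{4A}-h(n+fz-Bh).$$
Start from the prices $(h,h)$, both evaluated with $\Pi^-$. Replacing the first by the best price under $\Pi^+$ gains $\Phi_0=\Phi_h(r,m+\gamma\beta fh)$. Replacing the second instead gains $\gamma\Phi_1$, where $\Phi_1=\Phi_h(\alpha r+\beta h,\mu)$. Denote the two replacement prices by $L_0$ and $L_1$.

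Take $h=U$, so that $L_0=L$ and $L_1\ge L'$. Condition (5) gives $\Phi_0\ge0$, and $E\ge0$ gives $\Phi_0\ge\gamma\Phi_1$. Hence $\Phi_0\ge\delta\Phi_1$. With $\nu^*=(B+af/e)U$, completing the square gives
$$\Phi_U(z,n)=A\Big(\frac{n+ez}{2A}-\frac{fU}e\Big)^2-\frac{\Delta U}e(n-\nu^*).$$
Since $H=U$, we have $b+\varepsilon eU\ge\mu\ge(B+a)U$. Averaging this with $b\ge BU$, with weights $f/e$ and $1-f/e$, gives $b+\varepsilon fU\ge\nu^*$. Therefore $\nu-\nu^*\ge\delta(\mu-\nu^*)\ge0$, and
$$(L-fU/e)^2\ge\delta(L_1-fU/e)^2.$$
Moreover, $L\le r$ gives $L\ge\nu^*/(2a+e)>fU/e$. By (4),
$$E_r\ge e\big[(L-fU/e)-\delta(L_1-fU/e)\big]\ge e(1-\sqrt\delta)(L-fU/e)>0.\qquad∎$$

### Proof of Lemma 4

We begin with identities valid whenever $H<U$. Put
$$X=\alpha r+\beta\hat H,\quad \hat L=\frac{\mu+eX}{2A},\quad \hat\nu=m+\gamma\beta e\hat L,\quad \hat\zeta=\hat\nu+fr-2B\hat H.$$
Thus $\hat\zeta$ is the slope at $\hat H$ of the quadratic that $H'$ maximizes. From (3) and $N^+-N^-=(1+\alpha)\Delta$,
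$$N^-x=2By-\beta\mu,\qquad N^+X=2Ay-\beta\mu,\qquad N^+r=2Ax-\beta\nu.\tag{9}$$
It follows that $\alpha X+\beta\hat L=y$, $N^-H=\alpha\mu+fy$ and $N^+\hat L=\alpha\mu+ey$. Substituting into $\beta\hat\zeta=\beta\hat\nu+N^-r-2BX$ gives
$$N^+\hat\zeta=N^+\hat\nu-N^-\nu-2\Delta\mu=2c\Delta\Big(\frac{1+\alpha}2b+\varepsilon\frac{e+f}2y-\mu\Big).\tag{10}$$

Now suppose that (6) fails at a $(+-)$-point, so that $\hat H\le U$ and $\hat\zeta\ge0$.

*Step 1: Normalization.* Choose the units of price and quantity so that $y=1$ and $b=1$. Then
$$0<x<1\le H,\qquad 1\le\mu<2,\qquad f\le1/2.$$
Put $u=1-x$, $g=1/X$, $d=1-g$ and $\omega=N^-/N^+\in[0,1)$. By (9), $X=\omega x+2(1-\omega)/(1+\alpha)$. Hence
$$x<X\le2/(1+\alpha),\qquad d\le\beta/2,\qquad g^2\ge\alpha.$$

Let $J(z)=\mu z^2-2z-2\gamma\beta V(z)$. For every feasible move $z\to z'$, the Bellman equation gives $J(z)\le C^\pm(z,z')+\gamma J(z')$. Equality holds for $C^+$ at an optimal discount and for $C^-$ at an optimal surcharge. Here
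$$C^\pm(z,z')=\mu z^2-2z-\gamma(\mu z'^2-2z')-2\gamma\beta\,\Pi^\pm\Big(z,\frac{z'-\alpha z}\beta\Big).$$
Completing the square in $z'$ and using (9),
$$\begin{aligned}
C^+(z,z')&=kz^2-2cz+\tfrac\gamma\beta N^+X\,(z'-z/X)^2,\\
C^-(z,z')&=(k+\kappa)z^2-2cz+\tfrac\gamma\beta N^-x\,(z'-z/x)^2,
\end{aligned}$$
where $k=\mu+\frac\gamma\beta[2\alpha(\alpha a+e)-N^+/X]$ and
$$\frac\beta\gamma\kappa=\frac{N^+}X-\frac{N^-}x-2\alpha\Delta=N^+\Big(\frac{d^2}g-\frac{\omega u^2}x\Big)=2\Delta d^2+\frac{N^-}x(x^2d^2-u^2).\tag{11}$$
The last two forms use $N^+X-N^-x=2\Delta$.

Differentiating both expressions for $C^-$ at $(x,1)$, and for $C^+$ at $(X,1)$, with respect to $z$ gives
$$v:=(k+\kappa)x-c=\mu x-\nu=c(\mu-1)-\mu u-\gamma\beta fH,\qquad v':=kX-c=\mu X-\hat\nu.\tag{12}$$
By (9) and (10), $\hat\zeta=\omega v-v'$. The inequality $\hat\zeta\ge0$ therefore has the two forms
$$v'\le\omega v,\qquad c(\mu-1)\le\gamma\beta f+\tfrac\beta2(\gamma\Delta-c).\tag{13}$$

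*Step 2: Consequences of Lemma 2.* Apply (2) at $y=1$ with $\tau=0$ and with $\tau=\theta$. For $z\le1$ we get
$$J(z)\le J(1)+\mu(1-z)^2,$$
$$J(z)\le J(1)+\big[\varepsilon^2\mu+2\theta\varepsilon+\theta\varepsilon^2-\theta^2J(1)\big](1-z)^2.\tag{14}$$
If $d\ge0$, the move $1\to g$ is feasible, and the first bound gives
$$(1-\gamma)J(1)\le k-2c+\gamma\mu d^2.\tag{15}$$
The move $x\to1$ is optimal, so
$$J(x)=(k+\kappa)x^2-2cx+\gamma J(1).\tag{16}$$
Combining (15), (16) and the first bound at $z=x$, we find for $d\ge0$ that
$$\kappa x^2+2cu-k(1-x^2)\le\mu u^2+\gamma\mu d^2.\tag{17}$$

*Step 3: The case $v>0$ is impossible.* If $v>0$, then (12) and (13) give $\mu u<\min\{c,\gamma\beta\Delta/2\}$. Since $N^-=(\alpha\mu+f)/H\le2\mu$, we have $N^+(X-1)=\beta\Delta-N^-u>0$. So $d>0$ and (17) applies.

The left side of (17) equals $xv-gv'+c(u+d)$. Its right side is less than $c(u+d)$, because $\mu u<c$ and $\gamma\mu d\le\beta\le c$. Thus $xv<gv'\le g\omega v$. It follows that $0<v'<v$, so $k>0$ and
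$$\kappa x=v-v'+k(X-x)>0.$$
It also follows that $x<g\omega$, and hence $u>d$. The middle form of (11) then gives $\kappa<0$, a contradiction.

*Step 4: Bounds when $v\le0$.* By (9) and (12), $r=xX+\beta v/N^+$. Hence $x<r\le xX$ and $d>0$. Also $\beta\hat H=X-\alpha r\ge X(1-\alpha x)=\beta HX$. Since $B\hat H\le1$ and $v'\le0$,
$$BH\le g,\qquad \mu\le2g,\qquad k\le cg.\tag{18}$$

The path $r\to X\to1$ is feasible, so
$$C^+(r,x)+\gamma C^-(x,1)\le C^-(r,X)+\gamma C^+(X,1).$$
By the first form of (11), this implies
$$\kappa\big[r^2-\gamma x^2-(xX-r)^2\big]\ge\gamma(X-x)[2c-k(X+x)]\ge\gamma cg(X-x)^2.\tag{19}$$
We claim that $\kappa>0$. Write $q=X-1\le\beta$, and note that $0\le xX-r\le xq$ and $N^-xu\le2B\beta H\le2\beta g$. If $\kappa\le0$, then by (11) the left side of (19) is at most
$$\frac{\gamma N^-u^2}{\beta x}\,x^2q^2\le2\gamma guq^2<\gamma cg(u+q)^2,$$
which contradicts (19).

So $\kappa>0$, and we may replace the bracket on the left of (19) by $x^2(X^2-\gamma)$. Multiplying by $g^2$ gives
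$$\kappa x^2(1-\gamma g^2)\ge\gamma(1-gx)[2cg-k(1+gx)].\tag{20}$$
Let $\Lambda=c/(1-\gamma g^2)\ge1$. Since $k\le cg$ and $1-gx=d+gu$,
$$\kappa x^2\ge\Lambda\gamma g(d+gu)^2.\tag{21}$$

Next we show that $2x(x-\delta)\ge\gamma c$. If $x^2\ge\gamma$, this follows from $2(1-\alpha\sqrt\gamma)\ge c$. If $x^2<\gamma$, then (20) and (18) give
$$(k+\kappa)x^2(1-\gamma g^2)\ge2\gamma cg(1-gx)-k(\gamma-x^2)\ge cg\big[(x-\gamma g)^2+\gamma(1-\gamma g^2)\big].$$
Thus $(k+\kappa)x^2\ge\gamma cg$. By (12), $(k+\kappa)x\le\mu(x-\delta)$, and $\mu\le2g$ proves the claim. It implies $x>\delta$ and $2xu\le c(2x-\gamma)\le cx^2/\gamma$. Therefore
$$u<c,\qquad \frac ux\le\frac{c}{2\gamma}=\frac\beta{2\varepsilon}.\tag{22}$$

Now repeat the derivation of (17) using the second bound in (14) at $z=x$. The term $(1-\gamma)J(1)$ acquires the factor $1-\theta u^2/c\in[0,1]$, so (15) still applies. This yields (17) with $\mu u^2$ replaced by
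$$\big[\theta(2-k/c)+\varepsilon^2\mu+2\theta\varepsilon+\theta\varepsilon^2\big]u^2.$$
In both versions, the left side minus the right side is nonincreasing in $k$, because $u<c$. We may therefore replace $k$ by $cg$. Using $\mu\le2g$, we obtain
$$\kappa x^2+cu(2d+gu)\le Mu^2+\gamma\mu d^2\tag{23}$$
both for $M=\mu$ and for
$$M=\bar M:=1+\varepsilon+\theta\varepsilon^2+d(1-\varepsilon-2\varepsilon^2).$$
Substitute (21), and use $\Lambda\gamma g^2+c=\Lambda$ and $\Lambda\ge1$. For both values of $M$,
$$\Lambda u(2d+gu)\le Mu^2+\gamma(\mu-g)d^2.\tag{24}$$

*Step 5: The case $u\le xd$ is impossible.* Let $Z=\gamma\Delta/c$ and $t=\max\{2\mu-3,0\}<1$. Since $x<y$, (1) gives $\lambda_1\le\lambda_2$, that is, $\nu\le\mu$. Hence $\mu\ge1+\varepsilon f$. Together with (13) and $f\le1/2$, this gives $Z-1\ge t/\beta$.

The last form of (11) gives $\kappa\ge2Zd^2$. Since $c\ge\beta\ge2d$,
$$cu(2d+gu)=cu^2+cd(1-x^2)\ge\beta u^2+2d^2(1-x^2).$$
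Inequality (23) with $M=\mu$ and $xd\ge u$ now give
$$(2-\mu)d^2\le(\mu-\beta-2t/\beta)u^2\le(\mu-2\sqrt{2t})u^2.$$
As $u<d$, we get $2\sqrt{2t}<2\mu-2$. If $\mu\ge8/5$, this says $2\sqrt{2t}<1+t$ with $1/5\le t<1$, which is false. So $\mu<8/5$, and the last display gives $u>d/2$.

Finally, (24) with $M=\mu$, together with $\mu-g\le\mu/2$, gives $2ud<\frac45(u^2+d^2)$. This is false for $d/2<u<d$.

*Step 6: The case $u\ge xd$ is impossible.* Let
$$Q(z)=\Lambda z(2d+gz)-\bar Mz^2-\gamma gd^2.$$
By (24) and (18), $Q(u)\le0$. By (22), $u=j/(1+j)$ for some $j\in[d,\beta/(2\varepsilon)]$. Since $Q(z)/z$ is concave for $z>0$, it suffices to show that $Q(j/(1+j))>0$ at both ends of this interval. Using $\Lambda\ge1$, we have $(1+j)^2Q(j/(1+j))\ge R(j)$, where
$$R(j)=2dj+\big[\Lambda-1-\varepsilon-\theta\varepsilon^2+d\varepsilon(1+2\varepsilon)\big]j^2-\gamma gd^2(1+j)^2.$$

At $j=d$, the bound $g(1+d)^2<1+d$ gives
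$$R(d)/d^2>(1-\varepsilon)(1-\varepsilon^2)-d(1-\varepsilon-2\varepsilon^2)\ge0.$$

At $j=\beta/(2\varepsilon)$, put $\sigma=2d/\beta\in(0,1]$, so that $d=\sigma\varepsilon j$. Since $g^2-\alpha\ge\beta(1-\sigma)$,
$$\Lambda\ge\frac1{1-\varepsilon(1-\sigma)}\ge1+\varepsilon(1-\sigma)+\varepsilon^2(1-\sigma)^2.$$
Hence $\Lambda-1-\varepsilon-\theta\varepsilon^2\ge-\sigma\varepsilon[1+\varepsilon(2-\sigma-\varepsilon)]$. Also $\gamma(1+j)^2=1+\gamma\beta+cj/2$. Therefore
$$\begin{aligned}
\frac{R(j)}{dj}&\ge1-\varepsilon(2-\sigma-\varepsilon)+\frac\beta2(1+2\varepsilon)-\sigma\varepsilon(1+\beta)-\frac d2\\
&=(1-\varepsilon)^2+\beta\varepsilon(1-\sigma)+\frac{\beta-d}2>0.
\end{aligned}$$
Every case leads to a contradiction, so (6) holds. ∎

### Proof of Lemma 5

*Case 1: $H<U$ at $(\tilde r,\tilde\mu)$.* By monotonicity, $H<U$ at $(r,\mu)$, so (6) holds there. We show that each alternative passes to $(\tilde r,\tilde\mu)$. For the first, write
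$$\hat H=\Big(1-\frac{a\beta\Delta}{BN^+}\Big)L+\frac{\Delta}{BN^+}(\mu-a\alpha r).$$
Both coefficients are nonnegative, and neither $L$ nor $\mu-a\alpha r\ge0$ decreases in the passage. For the second, $y$ is a nonnegative linear form in $(r,\mu,b)$. The alternative thus reads $c_1\mu>c_2r+c_3b$ with $c_2,c_3\ge0$. It persists because $r/\mu$ and $b/\mu$ do not increase.

At $(\tilde r,\tilde\mu)$ we therefore have $\hat H>U$ or, by (10), $\hat\zeta<0$. In the latter case, the quadratic maximized by $H'$ has positive slope at $0$ and negative slope at $\hat H>0$. In both cases $H'<\hat H$. With $L'$ chosen optimally, $y'$ is strictly increasing in $H'$ and equals $y$ at $\hat H$. So $y'<y$, and $E_\mu>0$ by (4).

*Case 2: $H=U$ at $(\tilde r,\tilde\mu)$.* Use the notation of Case 2 of Lemma 3. The quantity
$$\Gamma(\mu,h):=(h-L_1)-\alpha(h-L_0)=\frac{(2a+e+\delta f)\beta h+\alpha cb-(1-\alpha\delta)\mu}{2A}$$
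does not depend on $r$, increases in $h$ and decreases in $\mu$. Since $H'\le U$, we have $y-y'\ge\beta\,\Gamma(\tilde\mu,U)$ at $(\tilde r,\tilde\mu)$. It suffices to show $\Gamma(\mu',h)>0$, where $h$ is the optimal surcharge at $(r',\mu')$.

At that point, optimality gives $\Phi_1\ge0$ and $\gamma\Phi_1\ge\Phi_0$, so $\alpha\Phi_0\le\Phi_1$. Moreover,
$$\Phi_0=A(h-L_0)^2-\Delta h(h-r'),\qquad \Phi_1=A(h-L_1)^2-\alpha\Delta h(h-r').$$
Thus $\alpha(h-L_0)^2\le(h-L_1)^2$. The discount $L_1$ is below $h$, so $\Gamma(\mu',h)\ge(1-\sqrt\alpha)(h-L_1)>0$. ∎

### Proof of Proposition 1

Let $(r,\mu)$ and $(r',\mu')$ be the points of the two paths, so that $E(r,\mu)\ge0\ge E(r',\mu')$. Assume $r\le r'$. We must show that $r=r'$ and $r_2>r_2'$.

*Case 1: $\mu\le\mu'$.* If the points coincide, Lemma 5 gives $r_2>r_2'$. Otherwise, move from $(r,\mu)$ along the ray $(sr,s\mu)$, $s\ge1$, until one coordinate reaches its target. Then move horizontally or vertically to $(r',\mu')$. Lemma 3 applies on the ray and on a horizontal segment. Lemma 5 applies on the ray and on a vertical segment. So $E$ has positive derivative along this route wherever $E\ge0$. This gives $E(r',\mu')>0$, a contradiction.

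*Case 2: $\mu>\mu'$ and $r<r'$.* Condition (5) holds on $[r,r']\times[\mu',\mu]$. By Lemma 3, $E(z,\mu)>0>E(z,\mu')$ for $r<z<r'$. Hence $E(z,\cdot)$ has a zero between $\mu'$ and $\mu$, and $E_r>0$ there.

Let $\tilde G^{+-},\tilde G^{-+}$ be the two-period values with the term $\delta^2\lambda z$ restored. Their $z$-derivatives are $eL+\delta fH+\delta^2\lambda$ and $fH'+\delta eL'+\delta^2\lambda$, both nondecreasing in the second argument. Comparing through the zero just found shows that
$$\tilde G^{+-}(z,\mu)-\tilde G^{-+}(z,\mu')$$
is strictly increasing on $[r,r']$. But by (1), after adding constants, both functions lie below $V$. The first touches $V$ at $r$, and the second touches it at $r'$. Their difference is then nonnegative at $r$ and nonpositive at $r'$, a contradiction.

*Case 3: $\mu>\mu'$ and $r=r'$.* By (1), $r_2\ge r_2'$. If equality held, we could follow the first path for two periods and the second path afterwards. This optimal path would make $(r,\mu')$ a $(+-)$-point, and Case 1 would give $r_2>r_2'$. ∎

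### Proof of Theorem 1

(a) Suppose a discount is optimal at $z$ and a surcharge is optimal at $z'$. Follow the first path to the last discount of its initial run, at a reference price $r\le z$. Follow the second to the last surcharge of its initial run, at $r'\ge z'$. Proposition 1 gives $z\ge r\ge r'\ge z'$.

By Lemma 1, the set where a surcharge is optimal and the set where a discount is optimal are closed and cover $[0,U]$. Only surcharges are optimal at $0$, and only discounts at $U$. The sets are therefore $[0,\hat r]$ and $[\hat r,U]$ for some $\hat r\in(0,U)$.

(b) By (a), $p^*$ is the largest maximizer of $\Pi^-(r,p)+\gamma V(\alpha r+\beta p)$ on $[0,\hat r]$, and of the same expression with $\Pi^+$ on $(\hat r,U]$. Both objectives are supermodular because $V$ is convex. So both maximizers are nondecreasing, as shown by Hu et al. (2016).

By continuity, $\hat r\to\underline r$ is an optimal discount, and $\hat r\to\bar r$ is an optimal surcharge. By (a), the next moves are a surcharge and a discount, respectively. Proposition 1 gives (7).

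(c) We have $r<T(r)\le\bar r$ for $r\le\hat r$, and $\underline r\le T(r)<r$ for $r>\hat r$. Thus $I$ is invariant, and a path outside $I$ moves toward it without jumping over it. The steps have a uniform positive lower bound, by the proof of Lemma 1. ∎

### Proof of Theorem 2

Order $\mathbb Z\times I$ lexicographically, and define
$$\hat T(j,r)=(j+\mathbf 1_{\{r>\hat r\}},\,T(r)).$$
By Theorem 1(b), $\hat T$ is nondecreasing. It also commutes with shifts of the first coordinate. Let $N_k(r)$ count the discounts in the first $k$ periods from $r$.

(a) For $r\le r'$ in $I$, apply $\hat T^k$ to $(0,r)\le(0,r')\le(1,r)$. This gives $N_k(r)\le N_k(r')\le N_k(r)+1$. With $n_k=\min_IN_k$, the sequence $n_k$ is superadditive and $n_k+1$ is subadditive. Hence $\rho=\lim n_k/k$ exists and $n_k\le k\rho\le n_k+1$. Since runs have bounded length, $0<\rho<1$.

(b) The map $w\mapsto\hat T^nw-(l,0)$ is nondecreasing, so its orbits are monotone. By (a), their first coordinates are bounded. The first coordinates are thus eventually constant, and the second coordinates converge. Apply this to $n$ consecutive points of a path in $I$. Eventually every block of $n$ periods contains $l$ discounts, and the path converges to an $n$-periodic path. The limit is optimal by continuity. Its least period is $n$ because $\gcd(l,n)=1$.

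If $i\rho>j$, then $\hat T^iw>w+(j,0)$ for all $w$, since iterating the opposite inequality would contradict (a). The reverse holds if $i\rho<j$. So the points $\hat T^iw+(j,0)$, with $0\le i<n$ and $j\in\mathbb Z$, are ordered as the integers $il+jn$. Consequently, the rank of $r_{t+i}$ among $r_t,\dots,r_{t+n-1}$ increases by $l$ modulo $n$ as $i$ increases by one.

For large $t$, the $l$ highest of these points are the discounts. This gives the stated order and fixes the periodic calendar up to a shift. By Lemma 1, the calendar determines the cycle.

(c) A path converging to a cycle would have an eventually periodic calendar, since $|p_t-r_t|$ is bounded away from zero. That would make $\rho$ rational. By (a), the calendars are therefore Sturmian after entry into $I$.

Sturmian sequences with the same frequency contain the same finite blocks (Lothaire 2002, Chapter 2). So the two-sided calendars obtained as limits of forward shifts are the same for all paths. By compactness and Lemma 1, each such calendar determines exactly one two-sided optimal path. The accumulation points of any path are the time-zero states of these two-sided paths. ∎

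### Proof of Proposition 2

Here $r_{t+1}=p_t$. Let $(w,g)=(1,5/2)$ for $\Pi^-$ and $(w,g)=(16,5/8)$ for $\Pi^+$. Then
$$-\Pi^\pm(r,p)=\xi(p^2-2p)+w(p-gr)^2+\tfrac{25}4(\gamma p^2-r^2).$$
The last term telescopes. The firm therefore chooses the prices and the pairs $(w_t,g_t)$ to minimize
$$\sum_t\gamma^t\big[(r_{t+1}-1)^2+\xi^{-1}w_t(r_{t+1}-g_tr_t)^2\big].$$

Let $r_0\in[0.3,1.7]$. There is a path with $r_{t+1}=g_tr_t$ that stays in $[0.4,1.6]$ for $t\ge1$. Among paths with $r_{t+1}=g_tr_t$, it minimizes every term, because the possible values of $r_t$ differ by powers of $4$. By compactness, every limit of optimal paths as $\xi\to0$ satisfies $r_{t+1}=g_tr_t\in[0.4,1.6]$. In particular, for small $\xi$, optimal paths from $[0.3,1.7]$ stay in that interval and have $g_tr_t/r_{t+1}$ uniformly close to $1$.

For small $\xi$, only surcharges are optimal at $0.6$ and only discounts at $0.7$. Both are then optimal at some point between them, and this point tends to $0.64$. The two paths tend to $(0.64,0.4,1,\dots)$ and $(0.64,1.6,1,\dots)$. Their limiting continuation $z_0=1,z_1,\dots$ is unique, since $z_j$ is $5^j$ times a power of $2$ and never equals $0.64$.

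Put $\sigma_t=w_t(g_tr_t-r_{t+1})/\xi$. The first-order conditions are
$$\sigma_t=r_{t+1}-1+\gamma g_{t+1}\sigma_{t+1}.$$
Iterating gives a series that converges uniformly for small $\xi$. On both paths,
$$\sigma_1\to S:=\sum_{j\ge0}\gamma^jz_j(z_j-1).$$
Hence $\sigma_0\to-0.6+2.25S$ on the first path and $\sigma_0\to0.6+0.5625S$ on the second. Substituting into $r_{t+1}=g_tr_t-\xi\sigma_t/w_t$ gives
$$(r_2-r_2')/\xi\to\tfrac{15}{16}\big(\tfrac12-S\big).$$
For $0\le i\le5$, we have $(z_{3i},z_{3i+1},z_{3i+2})=(125/128)^i\,(1,\,5/8,\,25/16)$. These 18 terms contribute more than $1.1$ to $S$. The remaining terms contribute at least $-2.5(0.9)^{18}>-0.4$. Thus $S>1/2$, and $r_2<r_2'$ for small $\xi$. ∎
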